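# Existence and Size of the Stability Regions of Fourth-Order Optimal Iterative Schemes with Four-Term Weight Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we consider the optimal fourth-order schemes of Cordero, Reyes, Torregrosa and Vassileva, whose weight function is a combination of four integer powers. Each choice of exponents gives a family, parametrized by the coefficient of the highest power. We ask which families have members that are stable on quadratic polynomials, and how far the parameter of such a member can be perturbed. We prove that, for each $\varepsilon>0$, only finitely many families have a complex disk of stable parameters of radius $\varepsilon$, although infinitely many have some disk of stable parameters. If the disk of parameters for which divergence is repelling has radius greater than 81, the family has no stable member, and this constant is sharp. Asymptotically, at least $3/8$ of the families have no stable member.

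**Keywords:** iterative methods; weight functions; stability; parameter plane; strange fixed points; holomorphic motions

## 1. Introduction and Preliminary Concepts

Iterative methods with the same order and cost can depend very differently on the initial estimate. They are usually compared through their dynamics on quadratic polynomials, and a family is valued when its parameter plane has a wide stable region.

Cordero et al. introduced in [1] the class

$$y_m=x_m-\frac23\frac{f(x_m)}{f'(x_m)},\qquad x_{m+1}=x_m-K\!\left(\frac{f'(x_m)}{f'(y_m)}\right)\frac{f(x_m)}{f'(x_m)},\qquad K(\mu)=\sum_{i=0}^3a_i\mu^{k_i},\tag{1}$$

which includes the families of [2,3]. It has order four when $K(1)=1$ and $K'(1)=K''(1)=\frac34$, that is,

$$\sum a_i=1,\qquad \sum a_ik_i=\tfrac34,\qquad \sum a_ik_i^2=\tfrac32.\tag{2}$$

As in [1, Table 2], we take integers $k_0<k_1<k_2<k_3$ and use $\gamma=a_3\in\mathbb C$ as the parameter. In [1], 330 quadruples $\mathbf k=(k_0,k_1,k_2,k_3)$ are screened and one is analyzed. One of the selection criteria is to make as large as possible the radius $r(\mathbf k)$ of the disk of parameters for which divergence is repelling.

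We call a member *stable* if, on $z^2-1$, the union of the basins of the roots is dense in $\hat{\mathbb C}$. By [1, Theorem 7], any quadratic polynomial with distinct roots gives the same notion. Let $S(\mathbf k)$ be the set of stable parameters. Let $\varrho(\mathbf k)$ be the supremum of the radii of the disks contained in $S(\mathbf k)$, or zero if there are none.

Our question is how these depend on the exponents. The main result is that **$\varrho(\mathbf k)\to0$ as $\max|k_i|\to\infty$**. We also find that enlarging $r(\mathbf k)$ eventually removes every stable member.

To our knowledge, this dependence has not been studied. The works [1–3] treat fixed exponents. Campos et al. describe the general form of Newton-like operators in [4], and draw parameter planes with several free critical points in [5]. In [6] they study operators of arbitrary degree with one free critical orbit up to symmetry, whereas in (1) the number of free critical points is unbounded. Limits under degree growth were studied for other maps by Boyd and Schulz [7] and by Brame and Kaschner [8]. Degree growth alone does not explain our result: for $z^n+c$, the main hyperbolic component grows to fill the unit disk (see [7]).

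We use two standard results.

**Theorem 1** ([9]). *Let $F$ be a rational map of degree at least two. Every attracting or parabolic cycle attracts a nonempty open set. If $p$ is an attracting fixed point, and every critical orbit converges to $p$ or lands on a repelling fixed point, then the basin of $p$ is dense.*

A *holomorphic motion* of $X\subset\hat{\mathbb C}$ over a disk $U$ with centre $t_*$ is a family of injections $h_t:X\to\hat{\mathbb C}$, holomorphic in $t\in U$, with $h_{t_*}=\mathrm{id}$.

**Theorem 2** ([10], [11, Theorem 4.2], [12], [13, Chapter 12]).

*(i) Let $F_t$, $t\in U$, be a holomorphic family of rational maps of constant degree at least two, with a constant number of attracting cycles. Then there is a holomorphic motion $h_t$ of the Julia set of $F_{t_*}$ onto that of $F_t$, with $h_t\circ F_{t_*}=F_t\circ h_t$.*

*(ii) Every holomorphic motion over $U$ extends to one of $\hat{\mathbb C}$, which is jointly continuous and consists of homeomorphisms.*

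*(iii) The holomorphic motions of $\hat{\mathbb C}$ fixing $0,1,\infty$ form a compact set for locally uniform convergence on $U\times\hat{\mathbb C}$.*

In Section 2 we reduce the operator and estimate $r(\mathbf k)$. Section 3 contains the nonexistence and finiteness theorems. Section 4 shows their sharpness by means of particular members, and Section 5 gives the conclusions.

## 2. Construction of a Reduced Rational Operator

Put $d_i=k_3-k_i$, and let $\{i,j,l\}=\{0,1,2\}$. Applying (2) to the polynomial $(k-k_j)(k-k_l)$ gives

$$a_i=b_i(\gamma-\gamma_i),\qquad b_i=\frac{-d_jd_l}{(k_i-k_j)(k_i-k_l)},\qquad \gamma_i=\frac{k_jk_l-\frac34(k_j+k_l)+\frac32}{d_jd_l}.\tag{3}$$

We set $b_3=1$ and $\gamma_3=0$. Then $K=K^0+\gamma B$, where $B(\mu)=\sum b_i\mu^{k_i}$ and $K^0$ is the weight for $\gamma=0$. For all four indices, $b_i=d_0d_1d_2/\prod_{j\ne i}(k_i-k_j)$, and the triangle inequality gives

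$$|b_i|\le(1+d_i)^2,\qquad |b_i/b_0|\le(1+k_i-k_0)^2.\tag{4}$$

As in [6], we take the quotient by the symmetry between the roots. On $z^2-1$ we have $\nu:=1/\mu=\frac23+\frac1{3z^2}$, and the operator of (1) is $z\mapsto zW(\nu)$. It therefore acts on $\nu$ by the map $F$, where

$$W(\nu)=1+\tfrac32(\nu-1)K(1/\nu),\qquad F(\nu)=\frac23+\frac{\nu-\frac23}{W(\nu)^2}.\tag{5}$$

Both roots correspond to $\nu=1$, so a member is stable if and only if the basin of $1$ under $F$ is dense. Also,

$$F'=E/W^3,\qquad E=W-2\left(\nu-\tfrac23\right)W',$$

so the critical points of $F$ lie among $0$, $\infty$ and the zeros of $W$ and $E$.

Near $\nu=1$, let $W_*=\sqrt{3\nu-2}$ and $K_*=2/(1+W_*)$. Then

$$W-W_*=\tfrac32(\nu-1)(K-K_*),\qquad F-1=\frac{W_*^2-W^2}{3W^2}.\tag{6}$$

Since $K_*=1+\frac34(\mu-1)+\frac38(\mu-1)^2+\cdots$, conditions (2) say that $W$ and $W_*$ have the same cubic Taylor polynomial

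$$T=1+\tfrac32u-\tfrac98u^2+\tfrac{27}{16}u^3,\qquad u=\nu-1.$$

Finally, let

$$\lambda=W(\tfrac23)=1-\tfrac12K(\tfrac32),$$

which is affine in $\gamma$ with real coefficients. If $\lambda\neq0$, then $z=\infty$ is fixed with multiplier $1/\lambda$, and $F'(\frac23)=\lambda^{-2}$. Hence $r(\mathbf k)$ is the radius of the disk $D=\{\gamma:|\lambda|<1\}$, and $S(\mathbf k)\subset\overline D$.

**Theorem 3.** *For every quadruple,*

$$2\left(\tfrac23\right)^{k_3}<r(\mathbf k)\le54\left(\tfrac23\right)^{k_3},$$

*with equality if and only if the exponents are consecutive.*

**Proof.** We have $r=2/|B(\frac32)|$. Moreover, $B(\mu)$ is $d_0d_1d_2$ times the divided difference of $k\mapsto\mu^k$ at the four exponents. For $\mu>1$, the Hermite–Genocchi formula gives

$$B(\mu)=\mu^{k_3}\int_\Sigma e^{-v_0-v_1-v_2}\,dv,\qquad \Sigma=\Big\{v\in[0,\infty)^3:\ \sum v_i/d_i\le\log\mu\Big\}.$$

The integral is less than 1 and increases strictly with each $d_i$. It is smallest for $(d_0,d_1,d_2)=(3,2,1)$, when $B=\mu^{k_3}(1-1/\mu)^3$. At $\mu=\frac32$ this smallest value is $\frac1{27}$. □

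## 3. Complex Stability Analysis

### 3.1. Families without Stable Members

**Theorem 4.** *If $k_3\le-2$ or $k_0\ge2$, then $S(\mathbf k)=\emptyset$. In particular, $S(\mathbf k)=\emptyset$ whenever $r(\mathbf k)>81$.*

**Proof.** If all exponents are at most $-2$, then $W=1+O(\nu^2)$ and $F=\nu+O(\nu^2)$ at $0$. If all are at least $2$, then $W=1+O(1/\nu)$ and $F=\nu+O(1)$ at $\infty$. In both cases $F$ has a parabolic fixed point for every $\gamma$, and Theorem 1 excludes stability. By Theorem 3, $r>81$ forces $k_3\le-2$. □

### 3.2. Size of the Stable Disks in the Parameter Plane

Over a disk of stable parameters, the maps are conjugate on their Julia sets. The time that a Julia point needs to leave the fixed point $\frac23$ is therefore almost independent of the parameter, although the multiplier varies. The next lemma makes this precise.

**Lemma 1.** *Consider a sequence of families with $k_0\le0$, indexed by $n$ and parametrized by $t=\gamma$ or by $t=\lambda$. Let $U\subset\mathbb C\setminus\mathbb R$ be a disk with centre $t_*$, whose points are stable parameters for every $n$. Use coordinates $x=A_n(\nu-\frac23)$, with constants $A_n\ne0$, so that $F_{n,t}(x)=x/W_{n,t}(x)^2$. Let $J_n$ be the Julia set of $F_{n,t_*}$. Assume that:*

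- *$W_{n,t}(x)$ converges uniformly for $t\in U$ and $x$ near $0$, and $\lambda(t)=\lim W_{n,t}(0)$ satisfies $0<|\lambda(t)|<1$;*
- *there are holomorphic functions $p_n(t)$, converging uniformly on $U$ to a function without zeros, such that $p_n(t)$ is always the point $\nu=1$ or always a zero of $W_{n,t}$.*

*Then there are holomorphic motions $h_{n,t}$ of $\hat{\mathbb C}$ that conjugate the maps on their Julia sets, fix $0$ and $\infty$, and carry the zeros of $W_{n,t_*}$ onto those of $W_{n,t}$. Along a subsequence they converge to a holomorphic motion $h_t$, and:*

*(a) There are $C,\delta_0>0$ such that, for large $n$, $J_n$ meets every annulus $\rho\le|x|\le C\rho$ with $0<\rho<\delta_0$.*

*(b) If $y_n\in J_n\setminus\{0\}$ and $y_n\to0$, then for every $t\in U$,*

$$\frac{\log|h_{n,t}(y_n)|}{\log|y_n|}\longrightarrow\frac{\log|\lambda(t)|}{\log|\lambda(t_*)|}.$$

**Proof.** By (5), the degree can drop only if $a_0$, $a_3$ or $\lambda$ vanishes, and this happens only at real parameters. Stable maps have exactly one attracting cycle, so Theorem 2(i) applies.

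The point $x=0$ is a repelling fixed point. It is the image of $\infty$ because $k_0\le0$, and the zeros of $W$ are the preimages of $\infty$. All these points lie in the Julia set. Their inverse images under $h_{n,t}$ vary continuously within finite sets, so they are constant.

If $p_n$ is the point $\nu=1$, we add it to the motion. We extend by Theorem 2(ii) and apply Theorem 2(iii) to $h_{n,t}(p_n(t_*)x)/p_n(t)$. This gives $h_t$.

(a) Choose $C$ and $\delta_0$ so that $1+1/C\le|W_{n,t_*}(x)|^{-2}\le C$ for $|x|\le\delta_0$ and large $n$. As $0$ is not isolated in $J_n$, there is a Julia point with $0<|x|<\rho$. Its first iterate of modulus at least $\rho$ lies in the annulus.

(b) Fix $t$ and $\eta>0$. Choose $\delta<\delta_0$ so that, for $|x|\le\delta$ and large $n$, $\log|W_{n,t}(h_{n,t}(x))|$ is within $\eta$ of $\log|\lambda(t)|$, and likewise at $t_*$.

Let $m_n\to\infty$ be the first time at which the orbit of $y_n$ leaves $|x|\le\delta$. At that time its modulus lies in $(\delta,C\delta]$, so its image under $h_{n,t}$ stays in a compact subset of $\mathbb C\setminus\{0\}$. Summing $\log|F(x)|-\log|x|=-2\log|W(x)|$ along the conjugate orbit gives

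$$\log|h_{n,t}(y_n)|=2m_n\big(\log|\lambda(t)|+\eta_n\big)+O(1),\qquad|\eta_n|\le\eta.$$

We divide by the same relation at $t_*$, let $n\to\infty$, and then let $\eta\to0$. □

**Theorem 5.** *For every $\varepsilon>0$, only finitely many quadruples satisfy $\varrho(\mathbf k)>\varepsilon$.*

**Proof.** Suppose that there is an infinite sequence of them. By Theorems 3 and 4, $k_3$ is bounded and $r\le81$. Passing to a subsequence, we assume that:

- the $s$ largest exponents are constant, where $s\in\{1,2,3\}$;
- the other exponents tend to $-\infty$;
- each difference $k_i-k_0$ is constant or tends to infinity.

Put $N=-k_0$.

*Step 1: the limit inside the unit circle.* As $k_3$ is fixed, (3) expresses $\gamma_i$ as a fixed polynomial in $1/d_j$ and $1/d_l$, with constant term 1. So every $\gamma_i$ converges. If $d_i$ is constant, then $b_i$ converges too. If $d_i\to\infty$, then $a_i\nu^{-k_i}\to0$ for $|\nu|<1$, by (4).

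Hence $K_n\to K_\infty$ locally uniformly for $\gamma\in\mathbb C$ and $0<|\nu|<1$, where $K_\infty$ is a Laurent polynomial, affine in $\gamma$. From (3):

- If $s=1$, then $K_\infty=\gamma\mu^{k_3}$.
- If $s=2$, then $K_\infty=\gamma\mu^{k_3}+(1-\gamma)\mu^{k_2}$.
- If $s=3$, then $a_0=O(N^{-2})$, so $K_\infty(1)=1$, $K_\infty'(1)=\frac34$ and $K_\infty''(1)=d_1d_2\gamma+\text{const}$.

Let $F_{\infty,\gamma}$ be the map (5) for this weight. In all three cases, (6) gives

$$F_{\infty,\gamma}(\nu)=1+c(\gamma)(\nu-1)^s+O\big((\nu-1)^{s+1}\big),\tag{7}$$

with $c$ affine and nonconstant.

The functions $\lambda_n(\gamma)$ converge to an affine function $\lambda(\gamma)$ with real coefficients, whose slope has modulus at least $1/81$. Thus the disks $D$ stay in a bounded set. Along a subsequence, one fixed disk $U$, with $\overline U\cap\mathbb R=\emptyset$, is contained in all the stable sets. On it, $0<|\lambda(\gamma)|<1$.

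Angles with a dense orbit under doubling modulo $2\pi$ are themselves dense. Replacing $U$ by a smaller disk, we assume that $\arg c(\gamma_*)$ is such an angle, where $\gamma_*$ is the centre of $U$.

Lemma 1 now applies, with $A_n=1$ and with $p_n$ the point $\nu=1$. We write its motions in the coordinate $\nu$.

*Step 2: the limit outside the unit circle.* Consider

$$\frac{K_n(1/\nu)}{a_0\nu^N}=\sum_{i=0}^3\frac{b_i}{b_0}\,\frac{\gamma-\gamma_i}{\gamma-\gamma_0}\,\nu^{-(k_i-k_0)},\qquad \gamma\in U,\quad|\nu|>1.$$

By (4), the terms with $k_i-k_0\to\infty$ tend to zero. In the other terms, $b_i/b_0$ is bounded and $\gamma_i-\gamma_0\to0$. Along a subsequence, the sum converges to a polynomial in $1/\nu$, independent of $\gamma$, with constant term 1.

Let $\Omega$ be the set $1<|\nu|<\infty$ with the zeros of this polynomial removed. Since $\log|a_0|=O(\log N)$ by (4), we obtain

$$\frac1N\log\left|F_{n,\gamma}(\nu)-\tfrac23\right|\longrightarrow-2\log|\nu|\quad\text{locally uniformly on }U\times\Omega.\tag{8}$$

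*Step 3: the motion outside the unit circle.* Let $V$ be a disk with $\overline V\subset\Omega$. By (8), suitable branches of $\frac1N\log(F_{n,\gamma_*}-\frac23)$ converge on $V$ to $-2\log\nu$. By Rouché's theorem, their images eventually contain a fixed closed disk in the open left half-plane.

Multiplying that disk by $N$ and exponentiating, we see that $F_{n,\gamma_*}(V)$ contains an annulus as in Lemma 1(a). So $V$ meets $J_n$ for all large $n$. Therefore every point with $|\nu|>1$ is a limit of points $\nu_n\in J_n$.

Take $\nu\in\Omega$, and take $\gamma$ so close to $\gamma_*$ that $h_\gamma(\nu)\in\Omega$. Applying Lemma 1(b) to the points $F_{n,\gamma_*}(\nu_n)$, and using the conjugacy and (8), we get

$$\frac{\log|h_\gamma(\nu)|}{\log|\nu|}=\frac{\log|\lambda(\gamma)|}{\log|\lambda(\gamma_*)|}.$$

As $h_\gamma(\nu)$ is holomorphic in $\gamma$ and equals $\nu$ at $\gamma_*$, it follows that, for all $\gamma\in U$,

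$$h_\gamma(\nu)=\nu\left(\frac{\lambda(\gamma)}{\lambda(\gamma_*)}\right)^{\beta(\nu)},\qquad\beta(\nu)=\frac{\log|\nu|}{\log|\lambda(\gamma_*)|}.\tag{9}$$

By continuity, (9) holds for all finite $\nu$ with $|\nu|\ge1$. In particular, $h_\gamma$ fixes the unit circle pointwise. As it fixes $\frac23$, it also preserves the open unit disk $\mathbb D$.

*Step 4: an orbit that leaves the unit disk.* By (7), for each $j\geq1$ and real $\theta\to0$,

$$F^j_{\infty,\gamma_*}(e^{i\theta})=1+C_j\theta^{s^j}(1+O(\theta)),\qquad C_j=i^{s^j}c(\gamma_*)^{1+s+\dots+s^{j-1}}.$$

No $C_j$ is purely imaginary, because $\arg c(\gamma_*)/\pi$ is irrational. If $s$ is odd, then $\operatorname{Re}(C_1\theta^s)>0$ for one sign of $\theta$, which we choose. If $s=2$, then $C_j=c(\gamma_*)^{2^j-1}$ for $j\ge2$, and this has positive real part for some $j$ by the choice of $\gamma_*$.

Let $m$ be the first index with $\operatorname{Re}(C_m\theta^{s^m})>0$, and put $G_\gamma=F^m_{\infty,\gamma}$. For small $\theta\ne0$, the point $p=e^{i\theta}$ satisfies

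$$0<|F^j_{\infty,\gamma_*}(p)|<1\quad(1\le j<m),\qquad1<|G_{\gamma_*}(p)|<\frac1{|\lambda(\gamma_*)|}.\tag{10}$$

*Step 5: the contradiction.* Inequalities (10) persist for $\gamma$ near $\gamma_*$ and for all points in a neighbourhood $V$ of $p$. By Step 1, $F^m_{n,\gamma}\to G_\gamma$ locally uniformly on $V\cap\mathbb D$.

Let $\nu\in V\cap\mathbb D$. By Step 3, $G_{\gamma_*}(\nu)$ is a limit of points of $J_n$. By Hurwitz's theorem and the invariance of $J_n$, so is $\nu$. If $\nu$ is close to $p$, then $h_\gamma(\nu)\in V\cap\mathbb D$, and the conjugacy passes to the limit:

$$G_\gamma(h_\gamma(\nu))=h_\gamma(G_{\gamma_*}(\nu)).$$

Letting $\nu\to p$ and using (9), we find that, for $\gamma$ near $\gamma_*$,

$$G_\gamma(p)=G_{\gamma_*}(p)\left(\frac{\lambda(\gamma)}{\lambda(\gamma_*)}\right)^{\beta},$$

where $-1<\beta<0$ by (10). The left side is a rational function of $\gamma$. The right side is not, since it has a branch point at the zero of $\lambda$. This contradiction proves the theorem. □

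### 3.3. Asymptotic Behaviour of a Typical Family

For fixed $k_3$, Theorems 3 and 5 show that the ratio $\varrho/r$ also tends to zero. This ratio is unchanged by affine changes of the parameter. We now show that it is small for almost every quadruple, by means of rescalings in the spirit of [14].

**Theorem 6.** *Consider the quadruples with all exponents in $[-L,L]$, and let $L\to\infty$.*

*(i) The proportion with $S(\mathbf k)=\emptyset$ has lower limit at least $3/8$.*

*(ii) For each $\varepsilon>0$, the proportion with $\varrho(\mathbf k)>\varepsilon\, r(\mathbf k)$ tends to zero.*

**Proof.** Consider a sequence with $k_i/L\to\kappa_i$, where the $\kappa_i$ are distinct and nonzero and $\kappa_2+\kappa_3\ne0$. We show that $S$ is eventually empty if $\kappa_2<0$ or $\kappa_0>0$, and that $\varrho/r\to0$ otherwise. The excluded limits lie on finitely many hyperplanes, and these two sign conditions have proportions $5/16$ and $1/16$. The theorem then follows by compactness.

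By (3), the $b_i$ and the three coefficients $a_i^0$ of $K^0$ have finite nonzero limits. Theorem 4 covers $\kappa_3<0$ and $\kappa_0>0$, so two cases remain.

*Case $\kappa_2<0<\kappa_3$.* Suppose that infinitely many of the families have a stable parameter $\gamma=\gamma^{(n)}$. The proof of Theorem 4 shows that $\gamma\ne0$. We have $|K(\frac32)|\le4$, $K^0(\frac32)\to0$ and $B(\frac32)\sim(\frac32)^{k_3}$, so $\gamma=O((\frac23)^{k_3})$. In particular, $a_i-a_i^0\to0$ for $i\le2$.

Put $d=k_3-k_2$ and $\alpha=\lim k_3/d\in(0,1)\setminus\{\frac12\}$. Choose $\nu_n$ with $\nu_n^d=-\gamma/a_2$ and $\operatorname{Re}\nu_n\le0$. Then $\limsup|\nu_n|<1$. With $\nu=\nu_ne^{\zeta/d}$, we have, locally uniformly in $\zeta$,

$$\frac{K(1/\nu)}{a_2\nu_n^{-k_2}}\longrightarrow e^{(1-\alpha)\zeta}(1-e^{-\zeta}).$$

So, for each fixed integer $j$, the weight has a zero with $\zeta\to2\pi ij$. This zero is a fixed point of $F$ different from 1, with multiplier

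$$1-(3\nu-2)(\nu-1)\frac{\mathrm d}{\mathrm d\nu}K(1/\nu)=1-\eta_n\big(e^{-2\pi ij\alpha}+o(1)\big).$$

Here $\eta_n=(3\nu_n-2)(\nu_n-1)\,a_2\,d\,\nu_n^{-k_2-1}$ is nonzero and tends to zero.

Along a subsequence, $\eta_n/|\eta_n|\to\eta$. The group generated by $e^{2\pi i\alpha}$ has at least three elements, so $\operatorname{Re}(\eta e^{-2\pi ij\alpha})>0$ for some $j$. The corresponding fixed point is attracting for large $n$, which contradicts stability.

*Case $\kappa_0<0<\kappa_2$.* Suppose that $\varrho/r\not\to0$, and use $\lambda$ as the parameter. Along a subsequence, a fixed disk $U\subset\mathbb D\setminus\mathbb R$, with centre $\lambda_*$, consists of stable parameters.

Put $M=a_2^0(\frac32)^{k_2}$, so that $|M|\to\infty$, and write $\nu=\frac23(1-\zeta/L)$. Then

$$K^0/M\to e^{\kappa_2\zeta},\qquad B/B(\tfrac32)\to e^{\kappa_3\zeta},\qquad\gamma B(\tfrac32)=2-2\lambda-K^0(\tfrac32).$$

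Hence $W/M\to w(\zeta)=\frac12(e^{\kappa_3\zeta}-e^{\kappa_2\zeta})$, uniformly in $\lambda$ and locally uniformly in $\zeta$. In the coordinate $x=M\zeta$, Taylor's formula gives $W\to\lambda+w'(0)x$. So Lemma 1 applies, with $p_n$ the zero of $W$ that tends to $-\lambda/w'(0)$.

The point with coordinate $\zeta$ is mapped to $x=M\zeta/W^2$, and $M^2\zeta/W^2\to q(\zeta)=\zeta/w(\zeta)^2$. As $q$ has a pole at $0$, it takes all large values. By Lemma 1(a), there are $y_n\in J_n$ such that, along a subsequence, $My_n\to q(\zeta_*)\in\mathbb C\setminus\{0\}$ for some $\zeta_*$. By Hurwitz's theorem, $y_n$ has a preimage with coordinate $\zeta_n\to\zeta_*$.

Let $\zeta_n(\lambda)$ be the motion of this preimage. It omits $0$, $\infty$ and the zero of $W$ that tends to $2\pi i/(\kappa_3-\kappa_2)$. By Montel's theorem, these functions are equicontinuous.

For $\lambda$ near $\lambda_*$ they therefore stay near $\zeta_*$, so $|Mh_{n,\lambda}(y_n)|$ is bounded away from $0$ and $\infty$. The limit in Lemma 1(b) is then 1. This gives $|\lambda|=|\lambda_*|$ throughout a neighbourhood of $\lambda_*$, which is absurd. □

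## 4. Some Stable and Unstable Members

We first show that Theorem 5 fails for $\varepsilon=0$. The choice of parameter follows the linearization technique of Tan Lei [15].

**Theorem 7.** *For every $N\ge3$, $\varrho(-N,-2,-1,0)>0$. Consequently, $\varrho$ attains a maximum over all quadruples.*

**Proof.** In this family $W=T+\sigma P$, where $\sigma$ is a nonconstant affine function of $\gamma$, and $P$ is monic of degree $N+1$ and divisible by $(\nu-1)^4$. Thus

$$E=-(\nu-1)^3\left(\tfrac{135}{16}+(2N+1)\sigma Q(\nu)\right),$$

with $Q$ monic of degree $N-2$. Since $T(\frac23)=\frac5{16}$, the fixed point $\frac23$ is repelling for small $\sigma$. The zeros of $W$ and the point $\infty$ land on it. By Theorem 1, $\sigma=0$ is stable.

Put $\sigma=-\frac{135}{16(2N+1)}\tau^{2-N}$, with $\tau$ large. The remaining critical points are $c_\omega\sim\omega\tau$, where $\omega^{N-2}=1$. They satisfy

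$$F(c_\omega)-\tfrac23\sim A^{-2}(\omega\tau)^{-5},\qquad A=\tfrac{27}{16}\left(1-\tfrac5{2N+1}\right)\neq0.$$

Let $\psi_\sigma(\xi)=\frac23+\xi+O(\xi^2)$ be the local linearization, holomorphic in $\sigma$, with $F(\psi_\sigma(\xi))=\psi_\sigma(\lambda^{-2}\xi)$. The basin of 1 for $\sigma=0$ is open and dense, so we can choose a small $\xi\ne0$ such that it contains all the points $\psi_0(\omega^{-5}\xi)$.

Choose $\tau_m$ with $A^{-2}\tau_m^{-5}=(\frac5{16})^{2m}\xi$. The corresponding parameters $\sigma_m$ decay exponentially, so $(16\lambda/5)^{2m}\to1$ along them. Hence $F^{m+1}(c_\omega)\to\psi_0(\omega^{-5}\xi)$.

For $\sigma=0$, the orbits of these limit points avoid $\infty$ and converge to 1. By continuity, all the $c_\omega$ lie in the basin of 1 for $\sigma=\sigma_m$ with $m$ large, and also for $\sigma$ near $\sigma_m$. These parameters are stable by Theorem 1. The last assertion follows from Theorem 5. □

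The next result shows that none of the three thresholds in Theorem 4 can be improved.

**Theorem 8.** *The families $(1,2,3,4)$ and $(-4,-3,-2,-1)$ have stable members. The second has $r=81$.*

**Proof.** Suppose that $|W-T|\le7|u|^4$ on the disk $|u|\le\frac1{10}$, where $u=\nu-1$. There the binomial series gives $|T-W_*|\le5|u|^4$, so $|W/W_*-1|\le15|u|^4$. By (6), $|F-1|\le15|u|^4\le|u|/50$, and the disk lies in the basin of 1. We use this criterion twice.

For $(1,2,3,4)$ and $\gamma=0$, we have $K=\frac18(15\mu-12\mu^2+5\mu^3)$ and

$$W-T=-\frac{u^4(27\nu^2+9\nu+15)}{16\nu^3},\qquad E=\frac{u^3(61\nu-60)}{16\nu^4}.$$

The criterion applies, so the critical point $\frac{60}{61}$ is attracted to 1. The point $0$ and the zeros of $W$ map to the fixed points $\frac23$ and $\infty$. These are repelling, because $\lambda=\frac{29}{128}$ and $W(\infty)=\frac{61}{16}$. By Theorem 1, this member is stable.

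For $(-4,-3,-2,-1)$, take $\gamma=\frac{45}8+g$ with $5\le g\le6$. Then

$$W=W_0-\tfrac32g\nu u^4,\qquad W_0=T+\tfrac{69}{16}u^4=\tfrac1{16}(16-135\nu+315\nu^2-249\nu^3+69\nu^4),$$

$$16E=u^3\big[8g(27\nu^2-23\nu+4)-483\nu+164\big].$$

The bracket has signs $+,-,-,+$ at $0.29,\ 0.31,\ 0.9,\ 1$. So its roots are $c_1\in(0.29,0.31)$ and $c_2\in(0.9,1)$, and $c_2$ is attracted to 1 by the criterion.

On $[0.29,0.31]$, both $W_0$ and $\nu u^4$ are decreasing. Their values at the endpoints give

$$0.14+0.105g<-W(c_1)<0.15+0.111g.$$

Thus $W(c_1)^2<0.5$ for $g=5$, and $W(c_1)^2>0.59$ for $g=6$. Now $F(c_1)$ has the sign of $W(c_1)^2-(1-\frac32c_1)$, and $0.535<1-\frac32c_1<0.565$. Hence $F(c_1)=0$ for some $g\in(5,6)$.

The point $0$ is fixed and repelling, with multiplier $1-2\gamma$. The zeros of $W$ and the point $\infty$ land on $\frac23$, which is repelling because $\lambda=\frac{79}{216}-\frac g{81}$. This member is stable by Theorem 1, and $r=81$ by Theorem 3. □

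**Remark 1.** The centre $\gamma=\frac{45}4$ of the disk $D$ of the family $(-2,-1,0,1)$ is listed as stable in [1, Table 3], but it is not. There $W$ is a cubic polynomial vanishing at $\frac23$, so $F(\frac23)=\infty$ and $F-\frac23=O(\nu^{-5})$ at $\infty$. Hence $\{\frac23,\infty\}$ is a superattracting cycle. The appearance of a 2-cycle at such degenerate parameters is noted in [4, Remark 3.1]. This value is also the only real parameter classified as stable that fails the tests in [1, Table 4].

## 5. Conclusions

The freedom to choose the exponents in (1) is of limited use for stability on quadratic polynomials. Infinitely many families have a disk of stable parameters, but only finitely many have one of any prescribed radius, so there is a best family in this sense. The radius of the disk of repelling divergence should not be maximized, since no family with radius above 81 has a stable member.

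Several questions remain open. The proof of Theorem 5 is not effective and does not identify the best family. Our results concern complex disks, and say nothing about real intervals of parameters or about the area of the stable set when it is nonempty. We also do not know whether $\varrho/r\to0$ along every sequence with $k_3\to+\infty$.

## References

1. A. Cordero, J.A. Reyes, J.R. Torregrosa, M.P. Vassileva, *Design, convergence and stability analysis of a new parametric class of fourth-order optimal iterative schemes for solving nonlinear equations*, Preprints (2023), doi:10.20944/preprints202312.0872.v1. Journal version: Axioms 13 (2024), 34. Our citations refer to the preprint.
2. J.L. Hueso, E. Martínez, C. Teruel, *Convergence, efficiency and dynamics of new fourth and sixth order families of iterative methods for nonlinear systems*, J. Comput. Appl. Math. 275 (2015), 412–420.
3. A. Cordero, L. Guasp, J.R. Torregrosa, *Fixed point root-finding methods of fourth-order of convergence*, Symmetry 11 (2019), 769.
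4. B. Campos, J. Canela, P. Vindel, *Dynamics of Newton-like root finding methods*, arXiv:2501.04645.
5. B. Campos, J. Canela, A. Rodríguez-Arenas, P. Vindel, *Computing parameter planes of iterative root-finding methods with several free critical points*, arXiv:2401.06207.
6. B. Campos, J. Canela, A. Garijo, P. Vindel, *Dynamics of a family of rational operators of arbitrary degree*, arXiv:2501.04767.
7. S.H. Boyd, M.J. Schulz, *Geometric limits of Mandelbrot and Julia sets under degree growth*, arXiv:1109.2166.
8. M. Brame, S. Kaschner, *Geometric limits of Julia sets for sums of power maps and polynomials*, arXiv:1904.08543.
9. J. Milnor, *Dynamics in One Complex Variable*, 3rd ed., Princeton University Press, 2006.
10. R. Mañé, P. Sad, D. Sullivan, *On the dynamics of rational maps*, Ann. Sci. École Norm. Sup. 16 (1983), 193–217.
11. C.T. McMullen, *Complex Dynamics and Renormalization*, Princeton University Press, 1994.
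12. Z. Słodkowski, *Holomorphic motions and polynomial hulls*, Proc. Amer. Math. Soc. 111 (1991), 347–355.
13. K. Astala, T. Iwaniec, G. Martin, *Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane*, Princeton University Press, 2009.
14. J. Kiwi, *Rescaling limits of complex rational maps*, Duke Math. J. 164 (2015), 1437–1470.
15. Tan Lei, *Similarity between the Mandelbrot set and Julia sets*, Comm. Math. Phys. 134 (1990), 587–617.
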